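# A tight bound on the number of scenarios for PEGASUS policy search

Claude

*Autonomous unpublished manuscript*

## Abstract

The PEGASUS method of Ng and Jordan evaluates every policy in a class on one fixed sample of "scenarios." Their main theorem shows that these estimates converge uniformly when the realizable dynamics are Lipschitz and have bounded pseudo-dimension. Its proof requires $\tilde O(T^4/\epsilon^2)$ scenarios, where $T=1/(1-\gamma)$ is the effective horizon. We show that $O(T^3/\epsilon^2)$ scenarios suffice, for the same algorithm and under weaker assumptions. We also give a lower bound that applies to any method of choosing a policy from the scenarios. Under mild restrictions on the parameters, the two bounds agree up to an absolute constant, jointly in the horizon, accuracy, confidence, pseudo-dimension, state dimension and Lipschitz constants. The improvement relies on the same policy being used at every step. For time-varying policies, which the earlier proof also covers, we show that $T^4/\epsilon^2$ scenarios are necessary.

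## 1 Introduction

A common way to plan in a large Markov decision process (MDP) or partially observable MDP is to simulate the policies of a restricted class and keep the one that performs best. Kearns, Mansour and Ng [12] showed how simulated experience can be shared among policies when the action space is finite. Ng and Jordan [17] shared it by fixing the simulator's random numbers in advance, in a method called PEGASUS. Their main result (Theorem 3 of [17]) allows infinite action spaces. Suppose the state has $d_S$ coordinates, the dynamics of each coordinate range over a $B$-Lipschitz family of pseudo-dimension $d$, and the reward is $B_R$-Lipschitz and bounded by $R_{\max}$. Then polynomially many scenarios make all the value estimates $\epsilon$-accurate with probability $1-\delta$. The polynomial in their proof is $\tilde O(d\,d_S R_{\max}^2T^4/\epsilon^2)$, where $T=1/(1-\gamma)$ and $\gamma$ is the discount factor.

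In this paper, we show that the correct order is

$$
m^\star=\frac{R_{\max}^2T^2}{\epsilon^2}\left(d\,d_S\Big(T\ln(2Bd_S)+\ln\frac{B_R}{R_{\max}}\Big)+\ln\frac1\delta\right). \tag{1}
$$

This removes a full power of the horizon. It also removes all logarithms of $T$ and $1/\epsilon$, and all dependence on how many random numbers the simulator uses.

The later results that we know of change the assumptions. Bartlett and Tewari [3] treat finitely parameterized policies when the policy, dynamics and reward are computed with a bounded number of arithmetic operations. They also show that bounded pseudo-dimension alone is insufficient. Jain and Varaiya [10] combine pseudo-dimension with a condition on the state distributions. A complexity term linear in the horizon is available in the arithmetic model, through [7]. It is also available when the dynamics are Lipschitz in a bounded, finite-dimensional parameter, by covering the parameter set. The assumptions of [17] provide no parameterization, and neither do ours.

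A related problem concerns iterating a next-token rule over a finite alphabet. There, Joshi et al. [11] proved a tight bound linear in the number of steps, which was refined by Hanneke, Mehalel and Moran [8]; see also Li [15]. Continuous states add a difficulty. Errors can grow exponentially along a trajectory, so each of $T$ states must be known to order $T$ digits. Our main observation is that these $T^2$ digits can be revealed in $O(T)$ rounds, and that a whole round costs, on average, no more than a single digit of the state.

Section 2 fixes notation. Section 3 describes the approximation of trajectories on which the upper bound rests. Section 4 states our results, and Section 5 concludes. The longer proofs are in the appendices.

## 2 Preliminaries

We use the setting of [17], and abbreviate $n=d_S$. The **state space** is $S=[0,1]^n$, the **action space** $A$ is arbitrary, and the start state is drawn from a distribution $D$. The **reward** is a function $R:S\to[-R_{\max},R_{\max}]$, and $\gamma\in(0,1)$. A **deterministic simulative model** is a map $g:S\times A\times[0,1]^{d_P}\to S$ such that $g(s,a,p)$, for uniform $p$, has the law of the next state.

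Let $\Pi$ be a class of policies $\pi:S\to A$. Partial observability is expressed by restricting $\Pi$. The family of **realizable dynamics** is

$$\mathcal F=\{f_\pi:\pi\in\Pi\},\qquad f_\pi(s,p)=g(s,\pi(s),p),$$

and $\mathcal F_i$ is the family of its $i$-th coordinate functions.

A **scenario** $\omega=(s_0,p_1,p_2,\dots)$ consists of $s_0\sim D$ and independent uniform $p_t$. Together with a policy, it determines the trajectory $s_t=f_\pi(s_{t-1},p_t)$. The value of $\pi$, and its PEGASUS estimate from $m$ independent scenarios with horizon $H$, are

$$
V(\pi)=\mathbf E\sum_{t=0}^\infty\gamma^tR(s_t),\qquad \hat V(\pi)=\frac1m\sum_{i=1}^m\sum_{t=0}^H\gamma^tR(s_t^{(i)}).
$$

We write $opt(\Pi)=\sup_{\pi\in\Pi}V(\pi)$. If $H\ge H_\epsilon=\log_\gamma(\epsilon/(2R_{\max}T))$, then truncation at $H$ changes each value by at most $\epsilon/2$. As in [17], we take the usual measurability conditions for granted.

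The **pseudo-dimension** $\dim_P(\mathcal G)$ of a family of real functions is the VC dimension of the boolean functions $(x,\tau)\mapsto\mathbf 1[G(x)\ge\tau]$, $G\in\mathcal G$.

**Definition.** The **standard conditions** hold if every $\mathcal F_i$ has pseudo-dimension at most $d$, every member of every $\mathcal F_i$ is $B$-Lipschitz, and $R$ is $B_R$-Lipschitz, in the Euclidean norm.

These are the assumptions of the main theorem of [17]. Enlarging the bounds if necessary, we always take $d\ge1$, $B\ge1$ and $B_R\ge R_{\max}$.

It will be convenient to treat all coordinates together. Call a tuple $(i,s,p,\tau)$ a **query**, and let

$$c_f(i,s,p,\tau)=\mathbf 1[f_i(s,p)\ge\tau]$$

be the answer that $f\in\mathcal F$ gives to it. The **joint pseudo-dimension** of $\mathcal F$ is the VC dimension of $\mathcal C=\{c_f:f\in\mathcal F\}$. A shattered set contains at most $\dim_P(\mathcal F_i)$ queries with index $i$. Hence the joint pseudo-dimension is at most $\sum_i\dim_P(\mathcal F_i)$. It can be much smaller when the coordinates share parameters.

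## 3 Approximation of trajectories

The proof in [17] follows Haussler [9] in covering the dynamics separately at each step. Each of $H$ covers must have radius exponentially small in $H$, so the logarithm of the total size is of order $H^2$. We instead improve the approximations to all the states together, in the manner of Picard iteration or waveform relaxation [14]. This is only a device of the analysis; the algorithm is unchanged.

### 3.1 Refining all time steps together

Suppose there is a function $L:[0,1]^{d_P}\to[1,\infty)$ such that

$$\|f(s,p)-f(s',p)\|_\infty\le L(p)\,\|s-s'\|_\infty\quad\text{for all }f\in\mathcal F,\ s,\ s',\ p. \tag{2}$$

Fix a scenario and an $f\in\mathcal F$, with trajectory $(s_t)$. Put

$$K=2n,\qquad W_t=\prod_{j=1}^t 2KL(p_j),\qquad \Delta_t^r=W_tK^{-r},$$

where $W_0=1$. We define the approximation $y_t^r\in S$ to $s_t$ in **round** $r$. Let $y_0^r=s_0$ for all $r\ge0$, and let $y_t^0=0$ for $t\ge1$. For $r,t\ge1$, let

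$$y_t^r=\Delta_t^r\left\lfloor f(y_{t-1}^{r-1},p_t)/\Delta_t^r\right\rfloor, \tag{3}$$

with the floor taken coordinatewise. Then

$$\|y_t^r-s_t\|_\infty\le2\Delta_t^r\qquad\text{for all }r,t\ge0. \tag{4}$$

Indeed, this is immediate if $t=0$, and it holds for $r=0$ because $W_t\ge1$. Otherwise, by induction and (2), the error is at most $\Delta_t^r+2L(p_t)\Delta_{t-1}^{r-1}=2\Delta_t^r$.

### 3.2 Each refinement needs few queries

Let $r,t\ge1$ and $\Delta=\Delta_t^r$. Applying (4) in rounds $r$ and $r-1$ gives

$$\|y_t^r-y_t^{r-1}\|_\infty\le(2K+2)\Delta.$$

So once $y_t^{r-1}$ is known, at most $4K+5$ multiples of $\Delta$ remain as candidates for coordinate $i$ of $y_t^r$. By (3), the correct one is the largest candidate $\tau$ with $c_f(i,y_{t-1}^{r-1},p_t,\tau)=1$.

Thus $y_t^r$ is determined by the pair $(y_{t-1}^{r-1},y_t^{r-1})$ and the answers to at most

$$b=n(4K+5)\le K^4 \tag{5}$$

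queries. For a fixed scenario and fixed $r,t$, these queries depend only on that pair.

In particular, all the queries of a round, across all times and scenarios, are known before any of them is answered. They are all answered by the same function $c_f$. One application of Sauer's lemma therefore accounts for the entire round. This is what saves a power of the horizon. It still leaves a logarithm of the horizon, which we remove in Appendix B by a recursive compression argument.

## 4 Main theoretical results

We first give lower bounds, and then show that PEGASUS attains the first of them.

### 4.1 A lower bound for constant policies

Our lower bound uses policies that ignore the state and a model that ignores $p$, so that a scenario is just a start state.

**Theorem 1** *There is an absolute constant $c_0>0$ for which the following holds. Let*

$$\gamma\ge\tfrac12,\quad B\sqrt{d_S}\ge17,\quad d\le(Bd_S)^T,\quad 0<\epsilon\le c_0R_{\max}T,\quad 0<\delta<\tfrac1{64}. \tag{6}$$

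*Then there are a model $g$ not depending on $p$, a reward $R$, and a finite class $\Pi$ of constant policies that satisfy the standard conditions and have the following property. For every $m\le c_0m^\star$, and every rule that selects $\hat\pi\in\Pi$ from $m$ independent start states, there is a distribution $D$ under which*

$$\Pr\big[V(\hat\pi)<opt(\Pi)-2\epsilon\big]>\delta. \tag{7}$$

*In particular, for every such $m$ and every $H$, there is a $D$ under which $\sup_\pi|\hat V(\pi)-V(\pi)|>\epsilon$ with probability greater than $\delta$.*

The rule may know $g$, $R$ and $\Pi$ completely, but it sees $D$ only through the sample. Some upper limit on $d$ is unavoidable in (6). With the other parameters fixed, the family of all $B$-Lipschitz dynamics is totally bounded, so the required sample size stays bounded as $d\to\infty$. The constant 17 has not been optimized. The proof is in Appendix A.

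### 4.2 The case of time-varying policies: The fourth power is necessary

Let $\Pi^{\rm tv}$ consist of the sequences $(\pi_0,\pi_1,\dots)$ of members of $\Pi$, where $\pi_t$ is used at time $t$. The proof in [17] bounds the capacity of all compositions of members of $\mathcal F$, so it applies equally to $\Pi^{\rm tv}$. The next result, also proved in Appendix A, shows that no argument with this property can reach (1).

**Theorem 2** *Theorem 1 remains true if $\Pi^{\rm tv}$ replaces $\Pi$ as the class searched over, and $m^\star$ is replaced by*

$$\frac{R_{\max}^2T^4}{\epsilon^2}\,d\,d_S\ln(2Bd_S).$$

### 4.3 Uniform convergence at the optimal rate

We now give our main theorem, followed by its consequence under the standard conditions.

**Theorem 3** *There is an absolute constant $C$ for which the following holds. Suppose that:*

1. *the joint pseudo-dimension of $\mathcal F$ is at most an integer $\bar d\ge1$;*
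2. *condition (2) holds, and $\lambda=\big(\mathbf E_p\ln^2(4d_SL(p))\big)^{1/2}$ is finite;*
3. *for some $\rho\ge1$, whenever $0<\|s-s'\|_\infty<1$,*
$$|R(s)-R(s')|\le\frac{2R_{\max}\,\rho}{\ln(1/\|s-s'\|_\infty)}.$$

*Let $\epsilon>0$, $\delta\in(0,1)$ and $H\ge H_\epsilon$. If*

$$m\ge C\,\frac{R_{\max}^2T^2}{\epsilon^2}\Big(\bar d\,(T\lambda+\rho)+\ln\frac1\delta\Big), \tag{8}$$

*then with probability at least $1-\delta$,*

$$|\hat V(\pi)-V(\pi)|\le\epsilon\quad\text{for all }\pi\in\Pi. \tag{9}$$

**Corollary 4** *Under the standard conditions, $O(m^\star)$ scenarios suffice for (9) to hold with probability at least $1-\delta$. On that event, every maximizer $\hat\pi$ of $\hat V$ has $V(\hat\pi)\ge opt(\Pi)-2\epsilon$. In the range (6), the worst-case number of scenarios needed for either guarantee is $\Theta(m^\star)$. The implied constants are absolute.*

**Proof.** Take $\bar d=dn$ and $L=B\sqrt n$, so that $\lambda\le2\ln(2Bn)$. Take

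$$\rho=1+\ln(B_R\sqrt n/R_{\max})\le\lambda+\ln(B_R/R_{\max}).$$

To check condition 3, write $\|s-s'\|_\infty=e^{-x}$. For $x\le\rho$ the condition follows from the bound on $|R|$. For $x>\rho$ we have

$$|R(s)-R(s')|\le R_{\max}e^{\rho-x}\le R_{\max}\rho/x,$$

because $xe^{-x}$ decreases on $[1,\infty)$. The right side of (8) is now $O(m^\star)$. On the event (9), every $\pi$ satisfies $V(\hat\pi)\ge\hat V(\pi)-\epsilon\ge V(\pi)-2\epsilon$. The matching lower bound is Theorem 1. □

**Remark.** Theorem 3 asks for no continuity in $p$. It therefore covers simulators that draw discrete random variables by thresholding $p$. The Lipschitz constant in $s$ may be an unbounded random variable, provided its logarithm has a second moment. Every Hölder continuous reward satisfies condition 3 for some $\rho$.

The proof of Theorem 3 is in Appendix B.

## 5 Conclusions

We have determined, up to an absolute constant and throughout the range (6), how many scenarios PEGASUS needs under the assumptions of Ng and Jordan. The dependence on the horizon is cubic, and no other way of selecting a policy from the scenarios does better in the worst case. For time-varying policies the exponent is four. Our upper bound holds outside the range (6) as well, but we do not claim that it is tight there, for example for contracting dynamics.

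## Appendix A: Proofs of Theorems 1 and 2

We store many bits in each real parameter and extract them with an expanding map, a technique familiar from lower bounds for neural networks [2, 13]. This reduces the problem to the following standard result [1, Theorem 5.2].

**Lemma 5** *There is an absolute constant $c_1>0$ for which the following holds. Let $E$ be a nonempty finite set, let $0<\alpha,\delta<1/64$, and let $m\le c_1(|E|+\ln(1/\delta))/\alpha^2$. Consider any rule that maps $m$ independent examples $(e,\xi)\in E\times\{\pm1\}$ to a vector $\hat\sigma\in\{\pm1\}^E$. Then for some distribution of the examples, with probability greater than $\delta$,*

$$\mathrm{err}(\hat\sigma)\ge\min_\sigma\mathrm{err}(\sigma)+\alpha,\qquad\text{where }\mathrm{err}(\sigma)=\Pr[\sigma_e\ne\xi].$$

We also use the fact that a Lipschitz function from a subset of $\mathbb R$ into a closed interval extends to $\mathbb R$, with the same Lipschitz bound and with values in the same interval.

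**Proof (of Theorem 1).** Let $Q=4^{\ell+1}$ be the largest power of 4 with $Q+1\le B\sqrt n$. By (6), $\ell\ge1$. Also $B\sqrt n<4Q+1\le Q^2$, so $n\le Bn\le Q^4$. Set

$$\eta=\frac1{64dn},\quad k_0=\Big\lfloor\log_Q\frac{B_R}{R_{\max}}\Big\rfloor,\quad k_1=\lceil9T\rceil,\quad k_2=k_0+\lceil T\rceil.$$

Since $T\ge2$ and $d\le Q^{4T}$, we have $64dn^2\le Q^{10+4T}\le Q^{k_1}$. That is,

$$Q^{-k_1}\le\eta/n. \tag{10}$$

**Part I: Words.** A *symbol* is a pair of integers $(v,\mu)$ with $0\le v<2^\ell$ and $0\le\mu\le2\ell$. It is *blank* if it equals $(0,0)$, and *marked* if $\mu\ne0$. Identify the nonzero values of $\mu$ with the pairs $(\beta,\xi)\in\{1,\dots,\ell\}\times\{\pm1\}$. The *sign* of a marked symbol is $\xi(-1)^{v_\beta}$, where $v_\beta$ is bit $\beta$ of $v$.

Assign to $(v,\mu)$ the digit $2v+2^{\ell+1}\mu$. These digits are distinct even integers. Since $2\ell+1\le\frac32 2^\ell$, they are at most $3\cdot4^\ell-2\le\frac34(Q-1)$.

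A *word* is an infinite sequence of symbols, all but finitely many of them blank. We identify it with the number $\sum_{k\ge1}(\text{digit }k)\,Q^{-k}\in[0,3/4]$. Two words that first differ in position $k$ are at distance at least $(2-\frac34)Q^{-k}\ge Q^{-k}$.

**Part II: The MDP.** Number the pairs $(i,j)\in\{1,\dots,n\}\times\{1,\dots,d\}$ by $q=1,\dots,dn$, and put

$$u_{ij}=\tfrac{13}{16}+(4q-3)\eta,\qquad I_{ij}=[u_{ij},u_{ij}+\eta],\qquad\psi_{ij}(x)=\max\{0,\,1-\mathrm{dist}(x,I_{ij})/\eta\}.$$

The functions $\psi_{ij}$ have disjoint supports inside $[13/16,14/16]$. Let $x_-=15/16$ and $x_+=1$. Define a map $\phi$ as follows.

- On a word whose first symbol is unmarked, $\phi$ deletes that symbol.
- On a word whose first symbol is marked with sign $\pm1$, $\phi$ equals $x_\pm$.
- $\phi(x_\pm)=x_\pm$.
- $\phi(u_{ij}+z)=z$ for $0\le z\le\eta$.

Consider two distinct points of this domain at distance less than $1/Q$. Either they are words with the same first symbol, or both lie in $\bigcup I_{ij}$. In the first case $\phi$ multiplies their distance by $Q$ or by 0. In the second case it does not increase their distance. Since $\phi$ takes values in $[0,1]$, it is $Q$-Lipschitz. Extend it to a $Q$-Lipschitz map of $[0,1]$ into itself.

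Next let $\kappa=R_{\max}/32$. Set $R_0(x_\pm)=\pm\kappa$, and $R_0=0$ on every $I_{ij}$. On a word with a marked symbol among its first $k_0$ positions, let $R_0$ be $\kappa$ times the sign of the first such symbol. On all other words let $R_0=0$. Points with different values are at distance at least $\min\{Q^{-k_0},1/16\}$. So $R_0$ has Lipschitz bound $2\kappa\max\{Q^{k_0},16\}\le B_R$. Extend it to a $B_R$-Lipschitz map from $[0,1]$ into $[-\kappa,\kappa]$.

Write $\bar s$ for the mean of the coordinates of $s$. The action space is $A=[0,\eta/n]^{n\times d}$, and

$$g_i(s,\theta,p)=\min\Big\{1,\ \phi(\bar s)+n\sum_{j=1}^d\theta_{ij}\psi_{ij}(\bar s)\Big\},\qquad R(s)=R_0(\bar s).$$

The map $s\mapsto\bar s$ is $n^{-1/2}$-Lipschitz, and $n\sum_j\theta_{ij}\psi_{ij}$ is 1-Lipschitz. Hence $g_i(\cdot,\theta,\cdot)$ has Lipschitz bound $(Q+1)/\sqrt n\le B$, and $R$ has Lipschitz bound $B_R$.

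A $d$-dimensional vector space of functions has pseudo-dimension $d$. Neither adding a fixed function nor composing with a nondecreasing function increases the pseudo-dimension [1, Chapter 11]. So every class of constant policies satisfies the standard conditions.

**Part III: Reduction to classification.** Let $E$ be the set of tuples $e=(i,j,k,\beta)$ with $(i,j)$ as above, $k_1<k\le k_1+k_2$ and $1\le\beta\le\ell$. We have $\ell\ge\frac14\log_2Q$ and $k_2\ge\max\{T,\log_Q(B_R/R_{\max})\}$. Since also $Q^4\ge Bn\ge17$,

$$|E|=dnk_2\ell\ge c_2\,dn\Big(T\ln(2Bn)+\ln\frac{B_R}{R_{\max}}\Big) \tag{11}$$

for an absolute constant $c_2>0$.

For $\sigma\in\{\pm1\}^E$, let $\theta_{ij}(\sigma)$ be the following word. In each position $k$ with $k_1<k\le k_1+k_2$, it has the symbol $(v,0)$ satisfying $(-1)^{v_\beta}=\sigma_{(i,j,k,\beta)}$ for all $\beta$. Elsewhere it is blank. By (10), $\theta(\sigma)\in A$. Let $\Pi$ consist of the policies $\pi_\sigma\equiv\theta(\sigma)$.

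For $e=(i,j,k,\beta)$ and $\xi=\pm1$, let $z$ be the word whose only nonblank symbol is $(0,(\beta,\xi))$, in position $k$. By (10), $z\le\eta$. Let $s_{e,\xi}$ be the state all of whose coordinates equal $u_{ij}+z$.

Run $\pi_\sigma$ from $s_{e,\xi}$. After one step, coordinate $i$ equals $z+n\theta_{ij}(\sigma)\le2\eta$, and the other coordinates equal $z$. So the mean is $z+\theta_{ij}(\sigma)$. This is a word with exactly one marked symbol, which is in position $k$ and has sign $\xi\sigma_e$.

From then on all the $\psi_{ij}$ vanish along the trajectory, and the mean evolves by $\phi$. At each time $1\le t\le k$ the marked symbol is in position $k-t+1$. From time $k+1$ on, the mean is $x_+$ or $x_-$ according to the sign $\xi\sigma_e$. The reward is therefore 0 before time

$$t_e=\max\{1,k+1-k_0\}\le10T+3\le12T,$$

and $\kappa\xi\sigma_e$ from that time on. Since $\gamma^T\ge1/4$ for $\gamma\ge1/2$, the discounted return is $\xi\sigma_ew_e$, where

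$$w_e=\kappa T\gamma^{t_e}\ge w_{\min}:=4^{-12}\kappa T.$$

Identify a distribution $D$ on the pairs $(e,\xi)$ with the corresponding distribution on the states $s_{e,\xi}$. Put $b_e=D(e,+1)-D(e,-1)$. Then $V(\pi_\sigma)=\sum_ew_e\sigma_eb_e$ and $\mathrm{err}(\sigma)=\frac12-\frac12\sum_e\sigma_eb_e$. Hence

$$opt(\Pi)-V(\pi_\sigma)=\sum_ew_e(|b_e|-\sigma_eb_e)\ge2w_{\min}\big(\mathrm{err}(\sigma)-\min_{\sigma'}\mathrm{err}(\sigma')\big).$$

Apply Lemma 5 with $\alpha=2\epsilon/w_{\min}$. If $c_0$ is small enough, then $\alpha<1/64$, and by (11) the lemma covers every $m\le c_0m^\star$. This gives (7).

Finally, maximizing $\hat V$ with a fixed rule for ties is one way to select a policy. The selected policy is within $2\epsilon$ of optimal whenever $\sup_\pi|\hat V(\pi)-V(\pi)|\le\epsilon$. This gives the last assertion. □

**Proof (of Theorem 2).** Repeat the construction with $k_0=0$, and choose the extension of $R_0$ to vanish on $[0,14/16]$. Before extending $\phi$, also prescribe $\phi(x)=Qx$ on $[0,1/Q]$. This agrees with the existing definition on words whose first symbol is blank. All other points of the domain are at least $2/Q$, so $\phi$ remains $Q$-Lipschitz.

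Use the start states $Q^{-\tau}s_{e,\xi}$ for integers $0\le\tau<T$. Whatever actions are taken, the process earns no reward until it reaches $s_{e,\xi}$ at time $\tau$. Only the action at that time affects the trajectory. So the policy $(\pi_{\sigma^0},\pi_{\sigma^1},\dots)$ has return $\gamma^\tau\xi\sigma_e^\tau w_e$, and $\gamma^\tau\ge1/4$.

The reduction in Part III now applies to the set of pairs $(\tau,e)$, with $w_{\min}/4$ in place of $w_{\min}$. This set has size $\Omega(dnT^2\ln(2Bn))$, which proves the theorem after decreasing $c_0$ if necessary. □

## Appendix B: Proof of Theorem 3

We first record three standard results. The first is Sauer's lemma [1, Chapter 3]. The second is the $\epsilon$-net theorem [4] with $\epsilon=1/16$. The third combines Theorems 2.6.7 and 2.14.1 of [18]. Below, $C_1,C_2,\dots$ are absolute constants.

**Lemma 6** *Let $N\ge k\ge1$ be integers. A set of at most $N$ points has at most $(eN/k)^k$ subsets of size at most $k$. A boolean class of VC dimension at most $k$ has at most $(eN/k)^k$ restrictions to such a set.*

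**Lemma 7** *There is an absolute integer $\nu\ge1$ with the following property. Take a family of subsets of a finite set, of VC dimension at most $k\ge1$, and give the points positive weights. Then some set of at most $\nu k$ points meets every member of the family that carries more than $1/16$ of the total weight.*

**Lemma 8** *Let $\dim_P(\mathcal G)\le k$, where $k\ge1$, and suppose $|G|\le F$ pointwise for all $G\in\mathcal G$. Then for i.i.d. $\omega_1,\dots,\omega_m$,*

$$\mathbf E\sup_{G\in\mathcal G}\Big|\frac1m\sum_{i=1}^mG(\omega_i)-\mathbf EG\Big|\le C_1(\mathbf EF^2)^{1/2}\sqrt{k/m}.$$

**Proof (of Theorem 3).** In Part I we count the possible outcomes of computations like that of Section 3. In Part II we deduce that $w$ rounds produce a family of pseudo-dimension $O(\bar dw\log b)$. In Part III we sum over levels of precision and over time.

**Part I: Counting transcripts.** A **block of depth $w$** is an array of cells $(r,t)$, indexed by the integers with $0\le r\le w$ and $r<t\le2w$. The cells of round $r=0$ hold prescribed values. Every other cell comes with two prescribed rules, which may differ from cell to cell.

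- The first rule maps the pair of values in cells $(r-1,t-1)$ and $(r-1,t)$ to a list of $b$ queries.
- The second rule maps that pair and the $b$ answers to the value of the cell.

A block can be run with any boolean function supplying the answers, whether or not that function belongs to $\mathcal C$. The **transcript** of the run is the list of all the answers. It determines all the values and all the queries, by induction on $r$.

Given $M$ blocks of depth $w$, run all of them with the same $c\in\mathcal C$, and count the distinct $M$-tuples of transcripts as $c$ varies. Let $\Phi(w,M)$ be the base-2 logarithm of the largest such count, over all choices of the blocks. It is nondecreasing in $M$.

We need three inequalities for $\Phi$. First, once the earlier answers are fixed, a round consists of at most $2wbM$ fixed queries. Applying Lemma 6 to each round gives

$$\Phi(w,M)\le w\bar d\log_2(2ewbM/\bar d)\qquad\text{for }M\ge\bar d. \tag{12}$$

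Second, consider a block of depth $2w$. Its cells with $r\le w$ are covered by three blocks of depth $w$, obtained by translating the standard array by $(0,0)$, $(0,w)$ and $(0,2w)$. Once their transcripts are fixed, so are all the values in round $w$. The cells with $r\ge w$ are then covered by two fixed blocks of depth $w$, the translates by $(w,w)$ and $(w,2w)$. Hence

$$\Phi(2w,M)\le\Phi(w,3M)+\Phi(w,2M)\le2\Phi(w,3M). \tag{13}$$

The third inequality offsets the growth of $M$ in (13). Its proof uses sample compression by boosting [5, 6]. Compression has also been applied to autoregressive traces in [8].

**Lemma 9** *Let $u\ge1$ be an integer with $2w^2bM\le2^u\bar d$. Then*

$$\Phi(w,M)\le\Phi\big(w,\nu(u+1)\bar d\big)+\nu\bar d(u+2)^2.$$

**Proof.** Fix $M$ blocks. A *slot* is a choice of a block, a cell with $r\ge1$, and a position in that cell's list of queries. There are at most $2^u\bar d$ slots. For each finite set of answered queries that is consistent with some member of $\mathcal C$, fix once and for all one such member, and call it the *representative* of the set.

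Now fix $c\in\mathcal C$, and let $q_z$ be the query asked in slot $z$ when the blocks are run with $c$. The sets $\{z:c'(q_z)\ne c(q_z)\}$, for $c'\in\mathcal C$, form a family of VC dimension at most $\bar d$. Give each slot weight 1, and do the following for $k=1,\dots,u$.

1. Choose a set $J_k$ of at most $\nu\bar d$ slots, as in Lemma 7, for this family and the current weights.
2. Let $h_k$ be the representative of $\{(q_z,c(q_z)):z\in J_k\}$.
3. Multiply by 16 the weight of each slot $z$ with $h_k(q_z)\ne c(q_z)$.

The slots in step 3 avoid $J_k$, so they carry at most $1/16$ of the weight. Each iteration therefore at most doubles the total weight, which ends at no more than $4^u\bar d$. Let $J_0$ be the set of slots on which at least half of the $h_k$ disagree with $c$. Each such slot has final weight at least $16^{u/2}=4^u$, so $|J_0|\le\bar d$.

Define a boolean function $h$ to equal $c$ on the queries $q_z$ with $z\in J_0$. Elsewhere let $h$ be the majority vote of $h_1,\dots,h_u$, with ties resolved to 0. Then $h(q_z)=c(q_z)$ for every slot $z$. By induction on the rounds, running the blocks with $h$ reproduces all $M$ transcripts of $c$.

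The function $h$ is determined by the sets $J_0,\dots,J_u$ together with the queries and answers in those slots. Thus all $M$ transcripts are determined by $J_0,\dots,J_u$ and the transcripts of the blocks that meet these sets.

By Lemma 6 with $k=\nu\bar d$ and $N=2^uk$, each set has at most $(e2^u)^{\nu\bar d}\le2^{\nu\bar d(u+2)}$ possible values. Once the $u+1$ sets are fixed, they meet a fixed collection of at most $\nu(u+1)\bar d$ blocks. That collection has at most $2^{\Phi(w,\nu(u+1)\bar d)}$ tuples of transcripts. Multiplying these counts proves the lemma. □

**Part II: Bounding the pseudo-dimension.** Choose an absolute integer $j_1$ such that

$$\nu(5j+6)\le4^j\quad\text{and}\quad6j+6\le2^j\qquad\text{for all }j\ge j_1.$$

Let $w_0$ be the least power of two that is at least $\max\{b,2^{j_1}\}$. Then $\log w_0=O(\log b)$. Put $\Psi(w)=\Phi(w,w^2\bar d)$.

Let $w=2^j\ge w_0$. By (13), $\Psi(2w)\le2\Phi(w,12w^2\bar d)$. Lemma 9 applies to the right side with $u=5j+5$, because $24w^4b\le2^{5j+5}$. Since $\nu(u+1)\le w^2$, we obtain

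$$\frac{\Psi(2w)}{2w}\le\frac{\Psi(w)}w+\nu\bar d\,\frac{(5j+7)^2}{2^j}.$$

The last terms are summable over $j$, and (12) gives $\Psi(w_0)/w_0\le\bar d\log_2(2ew_0^3b)$. Consequently,

$$\Phi(w,w^2\bar d)\le C_2\bar dw\ln b\qquad\text{for every power of two }w\ge w_0. \tag{14}$$

**Lemma 10** *Let $w\ge1$ be a power of two, and let $\mathcal G=\{G_c:c\in\mathcal C\}$ be a family of real functions. Suppose that each point $\omega$ of their domain has a block of depth $w$ such that $G_c(\omega)$ is determined by $\omega$ and the transcript of that block under $c$. Then $\dim_P(\mathcal G)\le C_3\bar dw\ln b$.*

**Proof.** Suppose $N=xw\bar d$ points are shattered, where we may assume $x\ge1$. Their blocks have at least $2^N$ tuples of transcripts, so $N\le\Phi(w,N)$. By (12), $x\le\log_2(2ew^2bx)$. Using $\log_2x\le(x+1)/2$, we get

$$x\le2\log_2(w^2b)+6.$$

If $w<w_0$, this is $O(\log b)$, as required. If $w=2^j\ge w_0$, it gives $x\le6j+6\le w$. In that case $N\le w^2\bar d$, so $N\le\Phi(w,w^2\bar d)$, and (14) finishes the proof. □

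We apply this to the approximations of Section 3. Fix a scenario, a time $t$ and a depth $w$. Extend the notation by $y_{t'}^r=s_0$ for $t'<0$, and place $y^r_{t'+t-2w}$ in cell $(r,t')$.

The values in round 0 do not depend on $f$. By Section 3.2, the other values are produced by rules of the required form, with answers supplied by $c_f$. (We pad each list to $b$ queries, and define the rules arbitrarily on inputs that arise from no $f$.) So this array is a block of depth $w$. Its last column holds $y_t^0,\dots,y_t^w$.

Now define functions of the scenario, indexed by $f\in\mathcal F$, by

$$G_0=R(y_t^1),\qquad G_j=R\big(y_t^{2^j}\big)-R\big(y_t^{2^{j-1}}\big)\quad(j\ge1).$$

Let $\mathcal G_j$ be the family of the functions $G_j$ as $f$ varies, and put $x_j=2^j\ln K$. By Lemma 10 and (5),

$$\dim_P(\mathcal G_j)\le C_4\bar d\,x_j, \tag{15}$$

where we take $C_4\ge2$, so that the right side is at least 1.

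**Part III: Proving uniform convergence.** Keep $t$ fixed, and let $Z=\ln(2W_t)+\rho$. This random variable does not depend on $f$. Since $2K=4n$ and $\lambda\ge\ln2$, the triangle inequality in $L^2$ gives

$$(\mathbf EZ^2)^{1/2}\le z_t:=(t+1)\lambda+\rho.$$

We claim that, for $r\ge1$ and $x=r\ln K$,

$$|R(y_t^r)-R(s_t)|\le2R_{\max}\min\{1,Z/x\}. \tag{16}$$

This is clear if $x\le Z$. If $x>Z$, then (4) says that $\|y_t^r-s_t\|_\infty\le e^{-(x-Z+\rho)}$. Condition 3 then bounds the left side by $2R_{\max}\rho/(x-Z+\rho)$. This is at most $2R_{\max}Z/x$, because $(Z-\rho)(x-Z)\ge0$.

By (16), $R(s_t)=\sum_{j\ge0}G_j$, and the partial sums are bounded by $R_{\max}$. For $j\ge1$, the family $\mathcal G_j$ has the envelope $6R_{\max}\min\{1,Z/x_j\}$. The family $\mathcal G_0$ has the envelope $R_{\max}$, and $x_0\le\lambda\le z_t$. So for every $j$ there is an envelope of $L^2$ norm at most $6R_{\max}\min\{1,z_t/x_j\}$. Applying Lemma 8 and (15) to each term,

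$$
\begin{aligned}
\mathbf E\sup_{\pi\in\Pi}\Big|\frac1m\sum_{i=1}^mR(s_t^{(i)})-\mathbf ER(s_t)\Big|
&\le C_5R_{\max}\sqrt{\frac{\bar d}m}\ \sum_{j\ge0}\sqrt{x_j}\,\min\Big\{1,\frac{z_t}{x_j}\Big\}\\
&\le7C_5R_{\max}\sqrt{\frac{\bar d\,z_t}m}.
\end{aligned}
\tag{17}
$$

The last step sums two geometric series, one over the terms with $x_j\le z_t$ and one over the rest.

Let $U=\sup_\pi|\hat V(\pi)-\mathbf E\hat V(\pi)|$. The weights $(1-\gamma)\gamma^t$, $t\ge0$, form a probability distribution under which $t+1$ has mean $T$. Jensen's inequality therefore gives $\sum_t\gamma^t\sqrt{z_t}\le T\sqrt{T\lambda+\rho}$. Summing (17) with weights $\gamma^t$, we find, for every $H$,

$$\mathbf EU\le7C_5R_{\max}T\sqrt{\bar d\,(T\lambda+\rho)/m}.$$

Replacing one scenario changes $U$ by at most $2R_{\max}T/m$. By the bounded differences inequality [16], with probability at least $1-\delta$,

$$U\le\mathbf EU+R_{\max}T\sqrt{2\ln(1/\delta)/m}.$$

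If $C$ in (8) is large enough, the right side is at most $\epsilon/2$. Since $H\ge H_\epsilon$, we also have $|\mathbf E\hat V(\pi)-V(\pi)|\le\epsilon/2$ for every $\pi$. Together these give (9). □
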